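# Delay-Optimal Scheduling over Time-Correlated Fading Channels: Counterexamples and a Short Proof of a Corrected Threshold Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—A transmitter that learns the state of a Gilbert–Elliott channel only through ACK/NACK feedback must trade queueing delay against transmission cost. The main theorem of Dutta, Saha, Singh and Shroff states that the resulting average cost partially observable Markov decision process (POMDP) always has an optimal threshold policy. We show that this statement is false, so it cannot be proved at full strength. We give two counterexamples that satisfy all of its hypotheses. One has a convex transmission cost, and the other fails at a nonempty queue. We also give a short proof of a corrected theorem. In every stable system, the threshold structure holds outside an explicit finite set of queue lengths. It holds at all queue lengths under one inequality relating the channel memory to the transmission costs.

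**Index Terms**—Gilbert–Elliott channel, queueing delay, POMDP, threshold policy, counterexample.

## I. Introduction

Millimeter-wave links offer high data rates, but obstacles can block them for many consecutive slots. A transmitter that does not sense the channel discovers a blockage only when an attempt fails. It must therefore schedule packets using its *belief*, the conditional probability that the channel is good.

Dutta, Saha, Singh and Shroff [1] model this problem as a POMDP. Their main result [1, Thm. 2] asserts that, under some optimal policy, the number of packets attempted is a non-decreasing step function of the belief at every queue length.

The obstacle is that a transmission also reveals the channel state. A small transmission may be worth its cost when the channel is uncertain, yet wasteful when the channel is probably good. Idling can then be optimal at a higher belief than transmitting.

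The proof in [1] misses this possibility. The argument for [1, Prop. 3] shows that a transmission is no better than an auxiliary action $\tilde 0$, which idles but observes the channel for free. It concludes that the transmission is not optimal. This does not follow, because $\tilde 0$ is unavailable and its cost is only a *lower* bound on the cost of idling.

### A. Our Contributions

Let $M$ be the largest number of packets that can be attempted in a slot, and $c_u$ the weighted cost of attempting $u$ packets. Let $p_{01}$ and $p_{11}$ be the probabilities that a good slot follows a bad slot and a good slot, respectively.

- **The original statement is false** (Theorem 3). Neither requiring a convex cost nor forbidding attempts that exceed the queue length repairs it.
- **A corrected statement holds** (Theorem 2). Under stability alone, one optimal policy is of threshold-type at every queue length $q$ with $\lceil q/M\rceil\ge c_1$. It is of threshold-type at all queue lengths if $|p_{11}-p_{01}|\,c_M\le p_{11}c_1$.
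- **Its proof is short.** A single sample-path argument replaces the three lemmas on concavity and monotonicity in [1]. A single drift estimate replaces the six lemmas used there to reach the average cost. We need no irreducibility, mixing estimate or limit of policies.

### B. Related Literature

Disconnected regions for a passive action go back to Ross's inspection model [2]. For Gilbert–Elliott channels with a separate sensing action, they appear in Laourine and Tong [3] and in Abad, Ercetin and Gündüz [4]. In our examples, sending one packet plays the part of sensing.

Part (a) of Theorems 1 and 2 is essentially [1, Props. 1–2]. Concavity in the belief is classical [5], and it is combined with a comparison at belief one in [4], [6]. Yao, Bedewy and Shroff [7, Lemma 1(c)] bound the value of channel information by the transmission cost, for two actions and positive correlation. Our Lemma 2 is a related bound for several actions. The passage to the average cost follows the vanishing discount method of Sennott [8], with a standard quadratic Lyapunov function [9].

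*Notation:* We write $x^+=\max(x,0)$, and $\mathbb Z_+$ for the non-negative integers.

## II. Problem Formulation

### A. System Model

The model is that of [1], with $M=M_d$ and $c_u=\kappa c(u)$.

The channel $s(t)\in\{0,1\}$ is a Markov chain with transition probabilities $p_{ij}\in(0,1)$. Its stationary probabilities are $\mu_1=p_{01}/(p_{01}+p_{10})$ and $\mu_0=1-\mu_1$. The arrivals $A(t)\in\{0,\dots,M_a\}$ are i.i.d. and independent of the channel, with $p_i=\mathbb P(A(t)=i)$ and mean $\lambda$.

In slot $t$ the transmitter chooses $u(t)\in\{0,\dots,M\}$ and pays $Q(t)+c_{u(t)}$, where $0=c_0<c_1<\dots<c_M$. The queue evolves as
$$Q(t+1)=\big(Q(t)-u(t)s(t)\big)^++A(t).$$
As in [1], every action is available at every queue length, and any $u(t)\ge1$ reveals $s(t)$.

### B. POMDP Formulation

Let $b(t)$ be the belief that $s(t)=1$. The next belief is $p_{11}$ after a success and $p_{01}$ after a failure. After an idle slot it is $\mathcal T(b(t))$, where
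$$\mathcal T(b)=bp_{11}+(1-b)p_{01}.$$
The state is $X(t)=(Q(t),b(t))$, and only countably many states are reachable from a given initial state. The problem is
$$\min_\pi\ \limsup_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t=0}^{T-1}\big(Q(t)+c_{u(t)}\big).\tag{1}$$

We use two standard facts (see [8], [10]).

- **(F1)** Consider a discounted problem with countably many states, finitely many actions and non-negative costs. Value iteration started at zero converges to the optimal cost. This cost solves the dynamic programming equation, and any stationary policy attaining the minimum in that equation is optimal.
- **(F2)** If $a_t\ge0$, then $\limsup_{\beta\uparrow1}(1-\beta)\sum_t\beta^ta_t\le\limsup_T\frac1T\sum_{t<T}a_t$.

## III. Threshold Structure of an Optimal Policy

**Definition 1.** A stationary policy $\pi$ is of *threshold-type at $q$* if there are $0=\tau^{(0)}\le\dots\le\tau^{(M+1)}=1$ such that $\pi(q,b)=j$ for $b\in[\tau^{(j)},\tau^{(j+1)})$. It is a *threshold policy* if this holds at every $q$.

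The definition in [1] also prescribes action $M$ at $b=1$. That belief can occur only at time zero, so the prescription does not affect our average cost results.

Throughout, we write
$$\theta=\frac{|p_{11}-p_{01}|}{p_{11}},\qquad \bar f(q,b)=\sum_ip_if(q+i,b).$$

### A. Discounted POMDP

Fix $\beta\in(0,1)$, and let $J(q,b)$ be the optimal $\beta$-discounted cost on $\mathbb Z_+\times[0,1]$. Comparison with permanent idling shows that $J$ is finite and grows at most linearly in $q$. By (F1), $J(q,b)=\min_u\tilde J(q,b;u)$, where
$$
\begin{aligned}
\tilde J(q,b;0)&=q+\beta\bar J(q,\mathcal T(b)),\\
\tilde J(q,b;u)&=q+c_u+\beta\big[b\,\bar J((q-u)^+,p_{11})+(1-b)\bar J(q,p_{01})\big],\quad u\ge1.
\end{aligned}\tag{2}
$$

When $q$ is fixed, we write $F_u(b)=\tilde J(q,b;u)$. For $u\ge1$, the function $F_u$ is affine and
$$F_u(0)=F_0(0)+c_u.\tag{3}$$

Put $d(q)=\sum_{0\le t<\lceil q/M\rceil}\beta^t$. Appendix A proves three properties.

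- **(P1)** $J(q,\cdot)$ is concave.
- **(P2)** $J(q,b)-J(q-1,b)\ge d(q)$ for $q\ge1$.
- **(P3)** If $\theta\le1$, then $\big(F_0(b)-F_0(0)-\theta c_M\big)/b$ is non-decreasing on $(0,1]$.

**Theorem 1.** *Let $\pi(q,b)$ be the largest minimizer of $\tilde J(q,b;\cdot)$. This optimal policy has the following properties.*

*(a) For every $q$, the sets $\{b:\pi(q,b)=u\}$, $u=1,\dots,M$, are intervals, possibly empty, lying in increasing order.*

*(b) It is of threshold-type at every $q$ with $\beta d(q)\ge c_1$.*

*(c) It is a threshold policy if $\theta c_M\le c_1$.*

*Proof.* Fix $q$ and write $\pi(b)$ for $\pi(q,b)$. We use two propositions.

**Proposition 1.** *If $\pi(b)=v\ge1$ and $b'>b$, then $F_v(b')\le F_u(b')$ for $1\le u\le v$. Moreover, (a) holds.*

*Proof.* By (2) and (P2), $F_u-F_v$ has non-negative slope. It is non-negative at $b$, hence also at $b'$. Thus $\pi(b')=0$ or $\pi(b')\ge v$, which gives the ordering.

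Suppose that $\pi=v$ at two beliefs. The concave function $F_0-F_v$ is non-negative at both, hence between them. So $\pi\ne0$ between them, and the ordering forces $\pi=v$ there. ∎

**Proposition 2.** *Assume the condition in (b) or in (c). If $\pi(b)=v\ge1$ and $b'>b$, then $F_v(b')\le F_0(b')$.*

*Proof.* In case (b) we have $q\ge1$. Proposition 1 and (P2) give
$$F_0(1)-F_v(1)\ge F_0(1)-F_1(1)=\beta\big[\bar J(q,p_{11})-\bar J(q-1,p_{11})\big]-c_1\ge0.$$
The concave function $F_0-F_v$ is thus non-negative at $b$ and at $1$, hence at $b'$.

In case (c) we have $\theta\le1$, and $b>0$ by (3). If $a$ is the slope of $F_v$, then
$$\frac{F_0(x)-F_v(x)}x=\frac{F_0(x)-F_0(0)-\theta c_M}x-\frac{c_v-\theta c_M}x-a.$$
This is non-decreasing in $x$, by (P3) and $c_v\ge\theta c_M$. It is non-negative at $b$, hence at $b'$. ∎

In cases (b) and (c), the two propositions show that $\pi$ is non-decreasing. Each $F_u$ is continuous, since $\mathcal T$ maps $[0,1]$ into $(0,1)$, where concave functions are continuous. As $\pi$ is the largest minimizer, each set $\{\pi\ge j\}$ is closed. It therefore equals $[\tau^{(j)},1]$ for some $\tau^{(j)}$, or it is empty, in which case we take $\tau^{(j)}=1$. ∎

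### B. The Average Cost Problem

**Assumption 1.** $\sigma:=M\mu_1-\lambda>0$.

The theorem in [1] also assumes $p_1,\dots,p_M>0$. Our positive results do not need this, and our counterexamples satisfy it.

For a function $h$, let $\tilde h(q,b;u)$ be given by (2) with $J$ replaced by $h$ and $\beta$ by $1$. Put $\rho=\bar J(0,p_{11})$.

**Proposition 3.** *Under Assumption 1, there is a sequence $\beta_n\uparrow1$ along which $(1-\beta_n)\rho\to\zeta$ and $J-\rho\to h$ pointwise. The limits satisfy $\bar h(0,p_{11})=0$ and*
$$\zeta+h(q,b)=\min_u\tilde h(q,b;u).\tag{4}$$
*From every initial state, the optimal value of (1) is $\zeta$. Any stationary policy attaining the minimum in (4) is optimal.*

*Proof.* Lemma 3 in Appendix B gives a constant $C$, independent of $\beta$, such that
$$0\le(1-\beta)\rho\le C,\qquad -C\le J(q,b)-\rho\le C(1+q^2).\tag{5}$$
Uniformly bounded concave functions on $[0,1]$ are equi-Lipschitz on compact subsets of $(0,1)$. A diagonal argument, including the two endpoints, therefore yields the sequence. Subtracting $\beta_n\rho$ from $J=\min_u\tilde J$ and passing to the limit gives (4).

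Under a policy attaining the minimum in (4), the expected cost of the first $T$ slots is
$$T\zeta+h(X(0))-\mathbb E\,h(X(T))\le T\zeta+h(X(0))+C.$$
Conversely, by (F2), every policy has average cost at least $\lim_n(1-\beta_n)J(X(0))=\zeta$. ∎

**Theorem 2.** *Under Assumption 1, problem (1) has an optimal stationary policy with the following properties.*

*(a) At every $q$, the regions of the actions $1,\dots,M$ are intervals, possibly empty, lying in increasing order.*

*(b) It is of threshold-type at every $q$ with $\lceil q/M\rceil\ge c_1$.*

*(c) It is a threshold policy if $|p_{11}-p_{01}|\,c_M\le p_{11}c_1$.*

*Proof.* Take the largest minimizer in (4). Properties (P1)–(P3) survive subtraction of constants and pointwise limits. They therefore hold for $h$, with $\beta=1$ and $d(q)=\lceil q/M\rceil$. The proof of Theorem 1 used only these properties and the form of (2), so it applies unchanged. ∎

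Part (c) gives the full conclusion of [1, Thm. 2] when, for example, $M=1$ and $p_{01}\le2p_{11}$. For $M=1$ this includes every positively correlated channel. If $c_1\le1$, part (b) covers every nonempty queue, for any $M$ and any channel. Example 1 below shows that the empty queue cannot be added.

## IV. Counterexamples

Consider the following two systems, both with $p_{11}=1-\varepsilon$.

| | $M=M_a$ | Arrivals | $p_{01}$ | Costs |
|---|---|---|---|---|
| Example 1 | $2$ | $p_0=p_1=p_2=1/3$ | $1/16$ | $c_1=\varepsilon$, $c_2=1/2$ |
| Example 2 | $6$ | $p_1=\dots=p_6=\varepsilon$, $p_0=1-6\varepsilon$ | $1/2$ | $c_1=4$, $c_u=22+u$ for $u\ge2$ |

**Theorem 3.** *For all sufficiently small $\varepsilon>0$, both examples satisfy Assumptions 1–3 of [1]. In neither example is any threshold policy optimal for (1), from any initial state.*

Those assumptions require strictly increasing costs with $c_0=0$, positive $p_1,\dots,p_M$, channel parameters in $(0,1)$, and stability. All are immediate, since $\sigma\to1$ in Example 1 and $\sigma\to6$ in Example 2. By Lemma 3, the constant in (5) is also uniform for small $\varepsilon$.

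Call an action *minimizing* at a state if it attains the minimum in (4). An average cost optimal policy need not use such actions at transient states, so we must show that the offending states matter. Lemma 4 in Appendix C provides the tool.

> **(S)** If a stationary policy $\pi$ is optimal from some initial state, then there is a nonempty set $S$ of states, closed under the transitions of $\pi$, on which $\pi$ is minimizing. All beliefs in $S$ lie between $p_{01}$ and $p_{11}$.

Define the value of observing the channel by
$$I_q(b)=\bar h(q,\mathcal T(b))-b\,\bar h(q,p_{11})-(1-b)\bar h(q,p_{01}).$$
This is the gap between idling and the auxiliary action $\tilde0$ of [1]. For $u\ge1$,
$$\tilde h(q,b;0)-\tilde h(q,b;u)=I_q(b)-c_u+b\big[\bar h(q,p_{11})-\bar h((q-u)^+,p_{11})\big].\tag{6}$$
The function $I_q$ is continuous and concave, and it vanishes at $0$ and $1$. Both examples have $\theta\le1$, so comparing $b$ with $1$ in (P3) gives
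$$0\le I_q(b)\le(1-b)c_M.\tag{7}$$

### A. Proof for Example 1: A Convex Cost

*Step 1: only idling is minimizing at $(0,p_{11})$.* By (7), $I_0(p_{11})\le\varepsilon/2<c_1$. Now apply (6).

*Step 2: idling is not minimizing when $q\ge1$ and $b\ge p_{01}$.* By (P2) and (7), the right side of (6) with $u=1$ is at least $b-\varepsilon>0$.

*Step 3: idling is not minimizing at $(0,b)$ for $b$ near $\mu_1$.* Let $D=\bar h(1,p_{11})$. Since $\bar h(0,p_{11})=0$, (P2) gives $D\ge1$. Use action 2 in (4) at $(q,p_{11})$, and average over $q=1,2,3$. With (5), this yields
$$D\le\tfrac52+\tfrac13D+O(\varepsilon).$$
Hence $D\le4$ for small $\varepsilon$. Next,
$$\tilde h(2,b;1)-\tilde h(2,b;2)=\varepsilon-\tfrac12+bD.$$
Let $G_u(b)=\tilde h(2,b;u)-\zeta-h(2,b)\ge0$. The bounds $1\le D\le4$ give
$$G_1(p_{11})\ge\tfrac12,\qquad G_2(p_{01})\ge\tfrac14-\varepsilon.$$

By Step 2, some $u\in\{1,2\}$ is minimizing at $(2,\mu_1)$. The function $\tilde h(2,\cdot\,;u)$ is affine, and $\mu_1=\mathcal T(\mu_1)=\mu_1p_{11}+\mu_0p_{01}$. Therefore
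$$h(2,\mu_1)-\mu_1h(2,p_{11})-\mu_0h(2,p_{01})=\mu_1G_u(p_{11})+\mu_0G_u(p_{01}).$$
The analogues of the left side at queue lengths $0$ and $1$ are non-negative by concavity, and $I_0(\mu_1)$ is the average of the three. Since $\mu_0=16\varepsilon/(1+16\varepsilon)$,
$$I_0(\mu_1)\ge\tfrac13\min\Big\{\tfrac12\mu_1,\ \big(\tfrac14-\varepsilon\big)\mu_0\Big\}=\big(\tfrac43+o(1)\big)\varepsilon>c_1.$$
The claim follows from (6) and continuity.

*Step 4: contradiction.* Suppose that a threshold policy is optimal, and take $S$ from (S). An arrival leads to a nonempty queue. By Step 2, successes without arrivals then lead to $(0,p_{11})$, which therefore lies in $S$.

By Step 1, the policy idles there. Since $\mathcal T^k(p_{11})\le p_{11}$, the threshold property makes it idle at every state $(0,\mathcal T^k(p_{11}))$. All these states lie in $S$, because $p_0>0$. But $\mathcal T^k(p_{11})\to\mu_1$, which contradicts Step 3. ∎

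### B. Proof for Example 2: A Nonempty Queue

It suffices to show that every sequence $\varepsilon\to0$ has a subsequence along which the conclusion eventually holds.

*Step 1: the limit $\varepsilon\to0$.* By concavity and (7), $I_q$ is $c_M$-Lipschitz on $[\frac12,1]$. Each $\tilde h(q,\cdot\,;u)$ is an affine function, plus $I_q$ when $u=0$. By (5), its coefficients are bounded uniformly in $\varepsilon$. Thus the functions $h(q,\cdot)$ are uniformly bounded and equi-Lipschitz on $[\frac12,1]$.

Along a subsequence, $\zeta\to z$ and $h(q,\cdot)\to H(q,\cdot)$ uniformly on $[\frac12,1]$, for every $q$. Put
$$v_q=H(q,1),\qquad w_q=H(q,\tfrac12),\qquad R_q(b)=q+\min_{u\ge1}\big(c_u+b\,v_{(q-u)^+}\big).$$
Then $v_0=0$, and (4) becomes
$$z+H(q,b)=\min\Big\{q+H\big(q,\tfrac{1+b}2\big),\ R_q(b)+(1-b)w_q\Big\}.\tag{8}$$
The two entries are the limiting costs of idling and of the best transmission. Taking $(q,b)=(0,1)$ gives $z=0$.

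*Step 2: solving (8).* Let $q\ge1$ and $b_k=1-2^{-k}(1-b)$. Since $H(q,\cdot)$ is bounded, iterating (8) gives
$$H(q,b)=\min_{k\ge0}\big\{kq+R_q(b_k)+(1-b_k)w_q\big\}.\tag{9}$$
At $b=1$ this reads $v_q=R_q(1)$, so
$$(v_1,\dots,v_5)=(5,11,18,26,32).$$
Hence $R_1(b)=5$ and $R_6(b)=\min\{10+32b,\,34\}$ on $[\frac12,1]$.

At $b=\frac12$, equation (9) gives
$$w_q=\min_{k\ge0}\frac{kq+R_q(b_k)}{b_k},\qquad b_k=\tfrac12,\tfrac34,\tfrac78,\dots$$
For $q=1$, the first three ratios are $10,8,8$, and all later ones exceed $8$. For $q=6$, they are $52,\frac{160}3,\frac{368}7$, and all later ones exceed $52$. Thus $w_1=8$ and $w_6=52$.

Now (9) gives $H(1,\frac34)=7$, $H(6,\frac34)=46.5$ and $H(6,\frac78)=40.5$. The entries of (8) are therefore as follows.

| State | Limiting belief | Idling | Best transmission |
|---|---|---|---|
| $(1,p_{01})$ | $1/2$ | **8** | 9 |
| $(6,p_{01})$ | $1/2$ | 52.5 | **52** |
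| $(6,\mathcal T(p_{01}))$ | $3/4$ | **46.5** | 47 |

These strict comparisons persist for small $\varepsilon$ along the subsequence.

*Step 3: all three states matter.* Let $\pi$ be an optimal stationary policy, and take $S$ from (S). If $(q,b)\in S$ and $q\ge1$, then $\pi$ transmits at some state $(q,\mathcal T^k(b))$. Otherwise all these states would lie in $S$, and (4) and (P2) would give
$$h(q,\mathcal T^{k+1}(b))\le h(q,\mathcal T^k(b))+\zeta-1\quad\text{for all }k.$$
This contradicts $h\ge-C$, since $\zeta<1$ for small $\varepsilon$.

So, from any state of $S$, the queue can empty, receive one packet, and then attempt a transmission at length one. If that attempt fails while zero or five packets arrive, the next state is $(1,p_{01})$ or $(6,p_{01})$. Both therefore lie in $S$. By the table, $\pi$ idles at $(1,p_{01})$, and five arrivals then lead to $(6,\mathcal T(p_{01}))\in S$.

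The table now forces
$$\pi(6,p_{01})\ge1,\qquad\pi(6,\mathcal T(p_{01}))=0.$$
Since $\mathcal T(p_{01})>p_{01}$, $\pi$ is not a threshold policy. This completes the proof of Theorem 3. ∎

**Remark 1.** Example 2 remains a counterexample under the restriction $u\le q$. Iterating (8) at $q=0$ gives
$$H(0,b)=\min\Big\{0,\ \inf_k\big[4+(1-b_k)w_0\big]\Big\}.$$
Thus $w_0\le0$, and the infimum is at least $4+w_0>w_0$. This forces $w_0=0$, and then $H(0,\cdot)=0$. So $I_0\to0$ uniformly, and for small $\varepsilon$ only idling is minimizing at $q=0$. For $q\ge1$, any $u>q$ is worse than $u=q$. The restriction therefore leaves the optimal cost unchanged.

**Remark 2.** The discounted statement [1, Thm. 1] also fails. For fixed small $\varepsilon$, the strict comparisons at $q=6$ hold for $\tilde J$ once $\beta_n$ is close to one.

## V. Conclusion

The threshold theorem of [1] does not hold under its stated hypotheses, because the information carried by a transmission can split the idling region. The positive actions always occupy ordered intervals. The full threshold structure holds at every $q$ with $\lceil q/M\rceil\ge c_1$, and at all $q$ when $\theta c_M\le c_1$. These conditions are sufficient, and we do not claim that they are necessary. For instance, we leave open the queue lengths $q<c_1$ when $M=1$ and $p_{01}>2p_{11}$.

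## Appendix A: Auxiliary Results for Section III-A

**Lemma 1.** *Properties (P1) and (P2) hold.*

*Proof.* Regard a policy as a rule that maps past arrivals and feedback to actions. The cost of a fixed rule is affine in the initial belief, so the infimum over rules is concave.

The feedback does not depend on the queue. Hence one rule, run from $q$ and from $q-1$ on the same sample path, takes the same actions. The second queue is never longer than the first. It is exactly one packet shorter whenever $tM\le q-1$, that is, for $t<\lceil q/M\rceil$. Every rule thus costs at least $d(q)$ more from $q$ than from $q-1$. ∎

**Lemma 2.** *Property (P3) holds.*

*Proof.* For a concave piecewise linear function $f$ on $[0,1]$, let $N(f)=\sum_xx\,a_x$, where $a_x$ is the drop in slope at the kink $x\in(0,1)$. Call the value at zero of an extended linear piece its *intercept*. Crossing the kink $x$ raises the intercept by $xa_x$. So every intercept is at most $f(0)+N(f)$, with equality for the last piece.

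The functional $N$ is additive and positively homogeneous. A kink of $f\circ\mathcal T$ at $b$ comes from a kink of $f$ at $x=\mathcal T(b)\ge bp_{11}$, and its drop is $|p_{11}-p_{01}|a_x$. Hence
$$N(f\circ\mathcal T)\le\theta N(f).$$

The value iterates $J_n(q,\cdot)$, starting from $J_0=0$, are concave and piecewise linear. Suppose that $N(J_n(q,\cdot))\le c_M$ for all $q$, and form the functions $F_u$ from $J_n$ as in (2). Then $N(F_0)\le\theta c_M\le c_M$. By (3), $J_{n+1}(q,0)=F_0(0)$, and every piece of every $F_u$ has intercept at most $F_0(0)+c_M$. Hence $N(J_{n+1}(q,\cdot))\le c_M$.

By induction, at every iteration each piece of $F_0$ has intercept at most $F_0(0)+\theta c_M$. The ratio in (P3) is then non-decreasing on each piece, and by continuity on all of $(0,1]$. Let $n\to\infty$ and use (F1). ∎

## Appendix B: Auxiliary Result for Section III-B

**Lemma 3.** *Under Assumption 1, the bounds (5) hold. The constant $C$ depends only on $M$, $M_a$, $c_M$, $p_{01}$ and a positive lower bound on $\sigma$.*

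*Proof. Upper bounds.* Let $\xi$ be the first slot with $s(t)=1$ and $Q(t)\le M$. Attempt $M$ packets up to and including that slot, and act optimally afterwards. The state at time $\xi+1$ is $(A(\xi),p_{11})$.

Put $K=M/(p_{01}+p_{10})\le M/p_{01}$ and $Z(t)=Q(t)+K(1-s(t))$. Condition on the past and on $s(t)$, with $t<\xi$. The mean increment of $Z$ is $\lambda-Kp_{01}$ if $s(t)=0$, and $\lambda-M+Kp_{10}$ if $s(t)=1$. Both equal $-\sigma$.

The increments are bounded in absolute value by $\Delta=M+M_a+K$. Let
$$L(y)=\frac{y^2}{2\sigma}+\Big(\frac{\Delta^2}{2\sigma}+c_M\Big)\frac y\sigma .$$
For $t<\xi$, the conditional mean increment of $L(Z(t))$ is then at most $-Z(t)-c_M\le-(Q(t)+c_M)$. Summing gives
$$\mathbb E\sum_{t<\xi}\big(Q(t)+c_M\big)\le L(q+K).$$
In particular, $\xi$ is almost surely finite. With $B(q)=L(q+K)+M+c_M$, we obtain
$$J(q,b)\le B(q)+\beta\rho.$$
This bounds $J-\rho$ from above. Taking $b=p_{11}$ and averaging $q$ over the arrival distribution gives $(1-\beta)\rho\le B(M_a)$.

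*Lower bound.* Let $m=\min\{\rho,\bar J(0,p_{01})\}$. By (P1) and (P2), $\bar J(q,b)\ge m$ for all $b$ between $p_{01}$ and $p_{11}$. So (2) gives $J\ge\beta m$ everywhere. The function $f=\bar J(0,\cdot)-\beta m$ is therefore non-negative and concave.

Let $\delta=\min\{p_{01},1-p_{01}\}$. We can write $p_{01}=\delta p_{11}+(1-\delta)y$ with $y\in[0,1]$, so $f(p_{01})\ge\delta f(p_{11})$. Consequently
$$\delta f(p_{11})\le\min\{f(p_{01}),f(p_{11})\}=(1-\beta)m\le B(M_a).$$
Hence $J-\rho\ge\beta m-\rho=-f(p_{11})\ge-B(M_a)/\delta$. ∎

## Appendix C: Auxiliary Result for Section IV

**Lemma 4.** *If Assumption 1 holds and $\lambda>0$, then (S) holds.*

*Proof.* Let $\pi$ be optimal from $x_0$, with discounted cost $J_\pi$ and transition matrix $P$. For the sequence $\beta_n$ of Proposition 3, define the probability measures
$$\nu_n(x)=(1-\beta_n)\sum_t\beta_n^t\,\mathbb P_\pi(X(t)=x).$$
They live on a countable set, so along a subsequence $\nu_n\to\nu$ pointwise. Since $\nu_n(y)\ge\beta_n\nu_n(x)P(x,y)$, the set $\{\nu>0\}$ is closed under $P$.

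At discount $\beta_n$, the function $J$ grows at most linearly in $q$, and $Q(t)\le Q(0)+M_at$. Telescoping therefore gives
$$\sum_x\nu_n(x)\big[\tilde J(x;\pi(x))-J(x)\big]=(1-\beta_n)\big[J_\pi(x_0)-J(x_0)\big].$$
The right side tends to zero, by (F2) and the optimality of $\pi$. Each bracket on the left is non-negative and tends to $\tilde h(x;\pi(x))-\zeta-h(x)$. So $\pi$ is minimizing wherever $\nu>0$.

It remains to show that some mass survives in the limit. The means $m_n=\sum_{q,b}q\,\nu_n(q,b)$ are at most $(1-\beta_n)J_\pi(x_0)$, so they are bounded. Also,
$$Q(t+1)\ge Q(t)+A(t)-M\,\mathbf 1\{b(t+1)=p_{11}\}.$$
Multiply by $(1-\beta_n)\beta_n^{t+1}$, take expectations and sum over $t$. This gives
$$M\,\nu_n\{b=p_{11}\}\ge\beta_n\lambda-(1-\beta_n)m_n\longrightarrow\lambda>0.$$
By Markov's inequality, some finite set $\{(q,p_{11}):q\le q_1\}$ has $\nu_n$-mass bounded away from zero for large $n$. Hence $\nu(q,p_{11})>0$ for some $q$. Take $S$ to be the set of states reachable from that state under $\pi$. ∎
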